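# Competing with All Groupings and Semidefinite Regularizers in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many multi-task methods learn their regularizer from data, for instance by partitioning the tasks and fitting a penalty to each group. This leads to nonconvex, often bilevel, problems. In this paper, we show that one convex program competes with a very large class of such methods. It bounds each linear predictor from above by a polynomial and controls the trace norm of these polynomials. Consider an oracle that knows the best partition into $L$ groups and, for each group, the best regularizer with a semidefinite representation of size $k$. For every $\delta>0$, given polynomially many tasks, our method runs in polynomial time and attains the learning bound of this oracle with $O((kL)^\delta)$ times as many examples per task. The loss is any convex Lipschitz function, the inputs are subgaussian, and the regression vectors are arbitrary. For least squares with Gaussian inputs, the method also competes with the global optimum of the population bilevel problem. A statistical query lower bound indicates that a polynomial overhead is necessary.**

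## I. Introduction

In multi-task learning (MTL), many tasks with few examples each are solved together. A standard method [1] estimates the matrix $W=[w_1\cdots w_T]\in\mathbb R^{P\times T}$ of regression vectors by minimizing

$$\frac1T\sum_{t=1}^T\hat{\mathcal E}_t(w_t)+\lambda\|W\|_{\rm tr},\tag{1}$$

where $\hat{\mathcal E}_t$ is the empirical risk of task $t$. This convex problem amounts to learning the best quadratic regularizer shared by all the tasks.

One quadratic regularizer is often too little. Frecon, Salzo and Pontil [2], following [3], split the tasks into unknown groups with one trace norm each, and search for the groups by bilevel optimization. Related schemes learn group Lasso penalties [4], dictionaries [5] and semidefinite regularizers [6]. Convexity is lost in all these cases, and [2] leaves learning bounds open. The underlying question is whether an efficient algorithm can predict as well as if the right groups and regularizers had been given in advance.

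**Related Work.** For a single shared subspace, learning bounds for (1) appear in [7], [8], and sharp rates for subspace estimation in [9]. The bounds for multi-task dictionary learning in [5] concern the global minimizer of a nonconvex objective. Polynomial-time methods exist for mixtures of linear regressions, where the tasks of a group are identical [10]–[12].

The closest result to ours is due to Hazan and Ma [13]. They use a sum-of-squares relaxation to compete with the best $\ell_1$ dictionary of $k$ atoms for compressing observed vectors, and they lose a factor $k^{O(1/d)}$ at degree $d$. We borrow their strategy of competing with a model without identifying it. For linear images of the trace norm ball, Soh and Chandrasekaran [6] prove local convergence of an alternating scheme under a generative model. We know of no earlier efficient method that competes with this class on arbitrary data, or with the larger class of all semidefinite regularizers.

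Our analysis draws on the theory of semidefinite lifts [14], [15]. Lee, Raghavendra and Steurer [16] introduced the use of matrix entropy to approximate a semidefinite factorization by low-degree squares. Their degree grows polynomially with the inverse accuracy, whereas we need inverse-polynomial accuracy at constant degree. For linear programs, high-accuracy approximations were obtained in [17].

**Contributions and Outline.** In Section II-A we define a lifted trace norm, which is computable by semidefinite programming. Sections II-B and II-C show that the dual certificates of any semidefinite regularizer become, after smoothing, approximate sums of squares of constant degree.

The main results follow in Section II-D. First, the lifted trace norm approximates the optimal value over all groupings and regularizers (Theorem II.1). Second, minimizing the empirical risk under this norm nearly attains the learning bound of the oracle (Theorem II.2). Section II-E extends the comparison to the actual risk of the bilevel optimum. Section III gives examples and a lower bound.

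**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\mathbb S^k_+$ for the positive semidefinite $k\times k$ matrices. The letter $C$ denotes absolute constants, and $g$ is a standard Gaussian vector in $\mathbb R^P$. For a scalar, vector or matrix valued function $f$, we set $\|f\|_{L^q}=(\mathbb E\|f(g)\|_F^q)^{1/q}$. A bounded set $K$ has support function $h_K(x)=\sup_{v\in K}\langle v,x\rangle$ and Gaussian width $\omega(K)=\mathbb E\,h_K(g)$. A random vector $x$ is $\kappa$-subgaussian if $\mathbb E\exp(\langle u,x\rangle^2/\kappa^2)\le2$ for all unit $u$.

## II. Regularizer Learning via a Lifted Trace Norm

We first state the nonconvex problem and its convex replacement. We then prove two lemmas and derive the guarantees.

### A. Convex framework

We describe a regularizer by its unit ball.

**Definition II.1** (Semidefinite body)**.** A *body of size $k$* is a bounded set $K\subset\mathbb R^P$ that contains $0$ and has the form

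$$K=\{v(z)\mid B(z)\succeq0\}.\tag{2}$$

Here $z$ ranges over a finite-dimensional affine space, the maps $v$ and $B$ are affine, and $B(z)$ is a symmetric matrix of order at most $k$.

Since $0\in K$, we have $\omega(K)\ge\mathbb E\max\{0,\langle v,g\rangle\}$ for each $v\in K$. Therefore

$$|v|\le\sqrt{2\pi}\,\omega(K)\quad\text{for all }v\in K,\tag{3}$$

and $h_K$ is Lipschitz with that constant.

The width measures the statistical cost of a regularizer [18]. For a Lipschitz loss and subgaussian inputs, empirical risk minimization over $K$ with $n$ examples has excess risk $O(\omega(K)/\sqrt n)$. This suggests the following problem.

**Problem II.1** (Best Groups and Regularizers)**.** *Given $W\in\mathbb R^{P\times T}$, find*

$$c_{L,k}(W)=\inf\Big(\frac1T\sum_{t=1}^Ta_t^2\,\omega(K_{l(t)})^2\Big)^{1/2},\tag{4}$$

*where the infimum is over all assignments $l\colon[T]\to[L]$, bodies $K_1,\dots,K_L$ of size $k$, and scales $a_t\ge0$ such that $w_t\in a_tK_{l(t)}$.*

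An oracle that knows a solution competes with $W$ up to an average excess risk $O(c_{L,k}(W)/\sqrt n)$.

**Remark II.1** (Grouped trace norms)**.** We recall an identity from [1]. For a nonzero matrix $F$ with columns $f_t$, the matrix $\Sigma=(FF^\top)^{1/2}/\|F\|_{\rm tr}$ has unit trace, and there are vectors $u_t$ with

$$f_t=\Sigma^{1/2}u_t,\qquad\sum_t|u_t|^2=\|F\|_{\rm tr}^2.\tag{5}$$

The image of the unit ball under $\Sigma^{1/2}$ has width at most one. Applying this to the submatrices $W_1,\dots,W_L$ of any partition gives $c_{L,P+1}(W)^2\le\frac1T\sum_l\|W_l\|_{\rm tr}^2$. Thus the group model of [2], [3] is the case of ellipsoids.

Fix $d\ge1$ and let $D=\binom{P+2d}{2d}$. Let $H(x)\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $2d$. We identify a polynomial $f$ of such degree with its coefficient vector, so that $f(x)=\langle f,H(x)\rangle$ and $|f|=\|f\|_{L^2}$. Let $\mathrm{SOS}_d$ be the cone of sums of squares of polynomials of degree at most $d$.

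**Definition II.2** (Lifted trace norm)**.** For $W\in\mathbb R^{P\times T}$, set

$$\|W\|_{(d)}=\min\Big\{\frac{\|F\|_{\rm tr}}{\sqrt T}\;\Big|\;F=[f_1\cdots f_T]\in\mathbb R^{D\times T},\ \ f_t-\langle w_t,\cdot\rangle\in\mathrm{SOS}_d\ \ \forall t\Big\}.\tag{6}$$

In words, the predictors need not share a low-dimensional space, but they must have polynomial upper bounds that do.

The function (6) is a norm. It is clearly subadditive and positively homogeneous. It is symmetric by the substitution $x\mapsto-x$, and definite because $f_t\ge\langle w_t,\cdot\rangle$ forces $|f_t|\ge|w_t|/\sqrt2$. Taking $f_t$ linear shows that $\|W\|_{(d)}\le\|W\|_{\rm tr}/\sqrt T$.

Each task $t$ has its own distribution, from which we observe $n$ examples $(x_{t,i},y_{t,i})$. All examples are independent. For a loss $\ell$ with $\ell(0,y_{t,1})$ integrable, let

$$\hat{\mathcal E}(W)=\frac1{nT}\sum_{t,i}\ell(\langle w_t,x_{t,i}\rangle,y_{t,i}),\qquad\mathcal E(W)=\mathbb E\,\hat{\mathcal E}(W).$$

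**Problem II.2** (Convex Problem)**.** *Given $d$ and a radius $R>0$, find*

$$\hat W\in\operatorname{argmin}\{\hat{\mathcal E}(W)\mid\|W\|_{(d)}\le R\}.\tag{7}$$

**Remark II.2** (Computational cost)**.** Represent each $f_t-\langle w_t,\cdot\rangle$ by a positive semidefinite Gram matrix in the Hermite basis. The trace of this matrix is $\mathbb Ef_t(g)\le R\sqrt T$. In terms of $W$ and the Gram matrices, the feasible set of (7) is therefore compact. It also has nonempty interior and a semidefinite description of size polynomial in $T$ and $D$. For fixed $d$ and a convex loss, standard convex programming solves (6) and (7) to any prescribed accuracy in polynomial time.

### B. Factorization of the support function

The next lemma adapts the factorization theorem of [14] and the rescaling of [15] to the Gaussian measure.

**Lemma II.1.** *Let $K$ be a body of size $k$ with $\omega(K)=1$. There are a measurable map $A\colon\mathbb R^P\to\mathbb S^k_+$ and matrices $B_v\in\mathbb S^k_+$ such that, for almost every $x$ and all $v\in K$,*

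$$h_K(x)-\langle v,x\rangle=\operatorname{tr}(A(x)B_v).\tag{8}$$

*Moreover, $\operatorname{tr}B_v\le k$, $\mathbb E\operatorname{tr}A(g)=1$ and $\mathbb E(\operatorname{tr}A(g))^2\le27$.*

*Proof.* Choose a feasible $z_0$ in (2) for which $B(z_0)$ has maximal rank. The range of every feasible $B(z)$ lies in that of $B(z_0)$, since otherwise their midpoint would have larger rank. Restrict $z$ to the affine space on which this inclusion holds, and compress $B$ to the range of $B(z_0)$. The set $K$ is unchanged, and now $B(z_0)\succ0$.

The program defining $h_K(x)$ is thus strictly feasible and bounded. By strong duality, there is $A(x)\succeq0$ such that

$$h_K(x)-\langle v(z),x\rangle=\operatorname{tr}(A(x)B(z))\quad\text{for all }z.$$

Choosing the solution of least Frobenius norm makes $A$ measurable. The identity at $z_0$ shows that $A(g)$ is integrable.

Almost surely, the range of $A(g)$ lies in that of $\bar A=\mathbb EA(g)$. After compressing $A$ and $B$ to the latter, we may assume $\bar A\succ0$. Taking expectations gives $\operatorname{tr}(\bar AB(z))=1$. Hence the pairs $(v(z),B(z))$, for $z$ in the original feasible set, form a bounded convex set.

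Let $(v_0,B_0)$ maximize $\det B$ on the closure of this set. Then $B_0\succ0$, and first-order optimality for $\log\det$ gives $\operatorname{tr}(B_0^{-1}B(z))\le k$. Replace $A$ by $B_0^{1/2}AB_0^{1/2}$. For each $v\in K$, pick a feasible $z$ with $v(z)=v$ and put $B_v=B_0^{-1/2}B(z)B_0^{-1/2}$. This gives (8) and $\operatorname{tr}B_v\le k$.

Finally, $\operatorname{tr}A(x)=h_K(x)-\langle v_0,x\rangle$ almost everywhere. This function has mean one and is $2\sqrt{2\pi}$-Lipschitz by (3). By the Gaussian Poincaré inequality, its second moment is at most $1+8\pi\le27$. We pad all matrices with zeros to order $k$. □

### C. Low-degree squares of matrix functions

The map $A$ may be very irregular. We show that smoothing makes it close to a sum of squares of low degree.

For $\rho\in[0,1]$, let $\mathcal N_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,g)$. We use the following standard facts [19, Ch. 9 and 11]. The operator $\mathcal N_\rho$ preserves means and the semidefinite order, and it multiplies the Hermite component of degree $j$ by $\rho^j$. Every polynomial $f$ of degree at most $j$ satisfies

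$$\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}.\tag{9}$$

This extends from scalar to matrix valued $f$ by Minkowski's inequality.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $2d$. A *matrix sum of squares* is a finite sum $S(x)=\sum_jY_j(x)^\top Y_j(x)$, where the $Y_j$ are matrix polynomials of degree at most $d$.

**Lemma II.2.** *Let $A\colon\mathbb R^P\to\mathbb S^k_+$ satisfy $\mathbb E\operatorname{tr}A(g)\le1$ and $\mathbb E(\operatorname{tr}A(g))^2\le27$. There are $\sigma\in(0,1)$ and a matrix sum of squares $S$ such that*

$$\|\Pi\mathcal N_\sigma A-S\|_{L^2}\le\frac4k,\qquad\frac1\sigma\le Ck^{3/d}(d+\log k).$$

*Proof.* Set

$$\eta=27^{-d}k^{-2},\quad b=\frac{27}\eta,\quad Q=\lceil C_0\log^2(1/\eta)\rceil,\quad\zeta=\frac\eta{Qk},\quad\Lambda=\log\Big(1+\frac b\zeta\Big).$$

We have $1\le\log(1/\eta)\le\Lambda\le5\log(1/\eta)+\log Q$. We can therefore fix the absolute constant $C_0$ so that $Q\ge1+4\Lambda^2$. Let $\rho=\sqrt{1-1/Q}$.

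*Step 1: extracting squares.* Let $A_0=A\,\mathbf 1\{\operatorname{tr}A\le b\}$, so that $\mathbb E\operatorname{tr}(A-A_0)\le27/b=\eta$. For $i=0,\dots,Q-1$, define

$$V_i=(A_i+\zeta I)^{1/2},\qquad A_{i+1}=\mathcal N_\rho(V_i^2)-(\mathcal N_\rho V_i)^2.$$

The matrix $A_{i+1}$ is a conditional variance, so it is positive semidefinite. Also $\mathcal N_\rho V_i\succeq\sqrt\zeta I$, whence $(\mathcal N_\rho V_i)^2\succeq\zeta I$. Thus

$$0\preceq A_{i+1}\preceq\mathcal N_\rho A_i.\tag{10}$$

By induction, $\operatorname{tr}A_i\le b$, $\mathbb E\operatorname{tr}A_i\le1$ and $\|V_i\|_{L^2}^2\le2$. Iterating the identity $\mathcal N_\rho A_i+\zeta I=(\mathcal N_\rho V_i)^2+A_{i+1}$ yields

$$\mathcal N_{\rho^Q}A_0+Q\zeta I=\sum_{i=0}^{Q-1}\mathcal N_{\rho^{Q-1-i}}\big[(\mathcal N_\rho V_i)^2\big]+A_Q.\tag{11}$$

*Step 2: the remainder decays geometrically.* Let $\varphi(a)=(a+\zeta)\log(1+a/\zeta)-a$ and $\Phi_i=\mathbb E\operatorname{tr}\varphi(A_i)$. We have $\varphi(0)=0$ and $0\le\varphi'\le\Lambda$ on $[0,b]$. Hence

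$$0\le\Phi_i\le\Lambda\,\mathbb E\operatorname{tr}A_i.\tag{12}$$

The inequality $\log u\ge2(1-u^{-1/2})$ gives, for $a,a'\ge0$,

$$\varphi(a)-\varphi(a')-\varphi'(a')(a-a')\ge\big(\sqrt{a+\zeta}-\sqrt{a'+\zeta}\big)^2.$$

Let $X,Y\succeq0$. Apply this to each eigenvalue $a$ of $X$ and each eigenvalue $a'$ of $Y$, weight by the squared inner product of the two eigenvectors, and sum. The result is

$$\operatorname{tr}\big[\varphi(X)-\varphi(Y)-\varphi'(Y)(X-Y)\big]\ge\big\|(X+\zeta I)^{1/2}-(Y+\zeta I)^{1/2}\big\|_F^2.$$

Now let $x,x'$ be $\rho$-correlated standard Gaussian vectors. Take $X=A_i(x')$ and $Y=\mathcal N_\rho A_i(x)=\mathbb E[X\mid x]$. The linear term has mean zero, and $\mathbb E\operatorname{tr}\varphi(Y)\ge\Phi_{i+1}$ by (10), since $\varphi$ is increasing. Conditional expectation is the best mean-square predictor, so

$$\Phi_i-\Phi_{i+1}\ge\mathbb E\|V_i(x')-\mathcal N_\rho V_i(x)\|_F^2=\mathbb E\operatorname{tr}A_{i+1}.$$

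Together with (12), this gives $\Phi_{i+1}\le\Phi_i/(1+1/\Lambda)\le e^{-1/(2\Lambda)}\Phi_i$. Consequently,

$$\mathbb E\operatorname{tr}A_Q\le\Phi_{Q-1}\le\Lambda e^{-2\Lambda}\le\eta.\tag{13}$$

*Step 3: reducing the degree.* Put

$$s=Q^{-1/2}\Big(\frac\eta{4Q}\Big)^{1/d},\qquad\sigma=s\rho^Q,\qquad s_i=s\rho^{Q-1-i}.$$

Since $\rho^Q\ge1/2$, we have $1/\sigma\le54\sqrt Q\,(4Qk^2)^{1/d}$. The claimed bound on $1/\sigma$ follows, because $Q\le C(d+\log k)^2$ and hence $Q^{1/d}\le Ck^{1/d}$.

Let $x,z$ be independent standard Gaussian vectors, and define

$$U_i(x,z)=(\mathcal N_\rho V_i)\Big(s_ix+\sqrt{1-s_i^2}\,z\Big).$$

Applying $\mathcal N_s$ to (11) gives

$$\mathcal N_\sigma A_0(x)+Q\zeta I=\sum_i\mathbb E_z\,U_i(x,z)^2+\mathcal N_sA_Q(x).\tag{14}$$

Fix $i$. Let $e_j$ be the squared $L^2$ norm of the Hermite component of $V_i$ of degree $j$. Let $e'_j$ be that of the component of $U_i$ of degree $j$ in $x$. For $r\in[0,1]$, compute $\mathbb E\langle U_i(x,z),U_i(x',z)\rangle$ in two ways, with $x,x'$ being $r$-correlated and independent of $z$. This gives

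$$\sum_je'_jr^j=\sum_je_j\,\rho^{2j}(1-s_i^2+rs_i^2)^j.$$

Both sides are power series in $r$ with nonnegative coefficients, so the identity holds for all $r\ge0$. Take $r=1/(Qs^2)\ge1$. Then $\rho^2(1+rs_i^2)\le1$, so the right side is at most $\|V_i\|^2_{L^2}\le2$.

Let $\bar U_i$ be the part of $U_i$ of degree at most $d$ in $x$. We have shown that

$$\|U_i-\bar U_i\|_{L^2}^2\le2r^{-d}=2\Big(\frac\eta{4Q}\Big)^2.$$

Both $U_i$ and $\bar U_i$ have $L^2$ norm at most $\sqrt2$. By Cauchy–Schwarz, $\|U_i^2-\bar U_i^2\|_{L^1}\le\eta/Q$.

Define $S(x)=\sum_i\mathbb E_z\,\bar U_i(x,z)^2$. It is a matrix sum of squares: expand the symmetric matrices $\bar U_i$ in $x$ and factor the Gram matrix of their coefficients. By (14), $\mathbb E\operatorname{tr}S\le\sum_i\|U_i\|_{L^2}^2\le1+\eta\le2$.

Let $E=\mathcal N_\sigma A-S$. It has four contributions: the truncation of $A$, the shift $Q\zeta I$, the remainder (13), and the truncation of the $U_i$. Each has $L^1$ norm at most $\eta$, so $\|E\|_{L^1}\le4\eta$.

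*Step 4: from $L^1$ to $L^2$.* By (9), $\|S\|_{L^2}\le\|\operatorname{tr}S\|_{L^2}\le2\cdot3^d$. Hence $\|E\|_{L^2}\le\sqrt{27}+2\cdot3^d\le4\cdot3^d$. Hölder's inequality and (9) give

$$\|\Pi E\|_{L^2}^2\le\|\Pi E\|_{L^4}\|E\|_{L^{4/3}}\le3^d\,\|\Pi E\|_{L^2}\big(\|E\|_{L^1}\|E\|_{L^2}\big)^{1/2}.$$

Therefore $\|\Pi E\|_{L^2}^2\le16\cdot27^d\eta=16/k^2$. Since $\Pi S=S$, the proof is complete. □

### D. Approximation and learning guarantees

For a sufficiently large absolute constant $C$, define the overhead

$$\Gamma_d(k,L)=C\,(kL)^{3/d}\,\big(d+\log(kL)\big)^{3/2}.$$

**Theorem II.1.** *For all positive integers $P,T,d,k,L$ and every $W\in\mathbb R^{P\times T}$,*

$$c_{1,2D+1}(W)\le\|W\|_{(d)}\le\Gamma_d(k,L)\,c_{L,k}(W).$$

*A body witnessing the first inequality is obtained explicitly from a minimizer of (6).*

*Proof.* *One body.* Suppose that $w_t=a_tv_t$ with $v_t\in K$, where $K$ has size $k$ and width one. Take $A$ and $B_v$ from Lemma II.1, and $\sigma$ and $S$ from Lemma II.2. Put $q=\Pi\mathcal N_\sigma h_K$ and $\Delta=\Pi\mathcal N_\sigma A-S$. Applying $\Pi\mathcal N_\sigma$ to (8) gives the polynomial identity

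$$q(x)-\sigma\langle v,x\rangle=\operatorname{tr}(S(x)B_v)+\operatorname{tr}(\Delta(x)B_v).$$

The polynomial $\operatorname{tr}(SB_v)=\sum_j\|Y_jB_v^{1/2}\|_F^2$ belongs to $\mathrm{SOS}_d$. Hence

$$f_t=\frac{a_t}\sigma\big(q-\operatorname{tr}(\Delta B_{v_t})\big)$$

is feasible in (6).

In matrix form, $\sigma F=qa^\top-\bar\Delta\bar B$. Here $\bar\Delta\in\mathbb R^{D\times k^2}$ holds the coefficients of $\Delta$, and $\bar B$ has columns $a_t\operatorname{vec}(B_{v_t})$. By (3) and the Poincaré inequality, $|q|\le\|h_K\|_{L^2}\le3$. Moreover,

$$\|\bar\Delta\bar B\|_{\rm tr}\le\|\bar\Delta\|_F\|\bar B\|_F\le\frac4k\cdot k|a|.$$

We conclude that

$$\|W\|_{(d)}\le\frac{7|a|}{\sigma\sqrt T}\le Ck^{3/d}(d+\log k)\frac{|a|}{\sqrt T}.\tag{15}$$

*Several bodies.* Take any feasible choice in (4). Bodies of width zero equal $\{0\}$ and can be discarded. Rescale the others to width one, adjusting the $a_t$, and let $K$ be the convex hull of their union. Since $h_K=\max_lh_{K_l}$, Gaussian concentration and (3) give $\omega(K)\le1+2\sqrt{\pi\log L}$.

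Choose coordinates in each representation (2) so that $v_l(0)=0$ and $B_l(0)\succeq0$. Then

$$K=\Big\{\sum_lv_l(z_l)\;\Big|\;B_l(z_l)\succeq(1-\lambda_l)B_l(0),\ \ \lambda_l\ge0,\ \ \sum_l\lambda_l=1\Big\}.$$

Indeed, if $\lambda_l>0$, the $l$-th constraint says that $z_l/\lambda_l$ is feasible for $K_l$. If $\lambda_l=0$, the whole ray through $z_l$ is feasible, so $v_l(z_l)=0$ by boundedness. Thus $K$ has size $L(k+1)$. Applying (15) to $K/\omega(K)$ proves the second inequality.

*The first inequality.* Assume $W\ne0$, let $F$ be optimal in (6), and take $\Sigma$ and $u_t$ from (5). Define

$$K_\Sigma=\{v\mid\Sigma^{1/2}u-\langle v,\cdot\rangle\in\mathrm{SOS}_d\ \text{ for some }|u|\le1\}.$$

The Gram matrix has order at most $D$, and $|u|\le1$ is a matrix inequality of order $D+1$. Since $h_{K_\Sigma}(x)\le|\Sigma^{1/2}H(x)|$, the set $K_\Sigma$ is a body of size $2D+1$ and width at most $\sqrt{\operatorname{tr}\Sigma}=1$. Finally, $w_t\in|u_t|K_\Sigma$, and (5) concludes the proof. □

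Theorem II.1 is a polynomial-time approximation for Problem II.1, in which the returned regularizer may be larger than the competing ones. For learning, we also need the unit ball of the lifted norm to be small.

**Lemma II.3.** *Let $T\ge(3P+3)^{4d}$ and let $G\in\mathbb R^{P\times T}$ be standard Gaussian. Then*

$$\mathbb E\sup_{\|W\|_{(d)}\le1}\langle W,G\rangle^2\le2T^2.$$

*Proof.* Let $g_t$ be the columns of $G$, and let $M=[H(g_1)\cdots H(g_T)]$. If $\|W\|_{(d)}\le1$ and $F$ is optimal in (6), then

$$\langle W,G\rangle\le\sum_tf_t(g_t)=\langle F,M\rangle\le\sqrt T\,\|M\|_{\rm op}.$$

The same bound holds for $-W$. The columns of $M$ are independent with second moment $I$, and $\mathbb E|H(g)|^4\le81^dD^2$ by (9). Hence

$$\mathbb E\|M\|_{\rm op}^2\le T+\mathbb E\|MM^\top-TI\|_F\le T+9^dD\sqrt T.$$

This is at most $2T$, since $D\le(P+1)^{2d}$. □

**Theorem II.2.** *Let $\ell$ be convex and $1$-Lipschitz in its first argument, let all inputs be $\kappa$-subgaussian, and let $T\ge(3P+3)^{4d}$. For all $n$, $k$ and $L$, the solution of Problem II.2 satisfies*

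$$\mathbb E\,\mathcal E(\hat W)\le\inf\Big\{\mathcal E(W)\;\Big|\;c_{L,k}(W)\le\frac R{\Gamma_d(k,L)}\Big\}+\frac{C\kappa R}{\sqrt n}.$$

*Proof.* Let $\mathcal B=\{\|V\|_{(d)}\le R\}$. By Theorem II.1, every $W$ in the infimum lies in $\mathcal B$. Let $Z$ have columns $\frac1n\sum_i\xi_{t,i}x_{t,i}$, where the $\xi_{t,i}$ are independent random signs. Symmetrization and contraction [20] give

$$\mathbb E\,\mathcal E(\hat W)-\mathcal E(W)\le\mathbb E\sup_{V\in\mathcal B}\big(\mathcal E(V)-\hat{\mathcal E}(V)\big)\le\frac2T\,\mathbb E\sup_{V\in\mathcal B}\langle V,Z\rangle.$$

As a vector of $\mathbb R^{PT}$, $Z$ is centered and $C\kappa/\sqrt n$-subgaussian. Talagrand's comparison theorem [21, Sec. 8.6] states that a centered $\kappa'$-subgaussian vector $Z$ satisfies $\mathbb Eh_{\mathcal B}(Z)\le C\kappa'\omega(\mathcal B)$ for every bounded set $\mathcal B$. By Lemma II.3, $\omega(\mathcal B)\le\sqrt2RT$, and the result follows. □

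The comparison theorem was used in [22] for the same purpose of transferring a sum-of-squares bound to subgaussian data.

To compete with all $W$ such that $c_{L,k}(W)\le c$, choose $R=\Gamma_d(k,L)\,c$. The bound is then that of the oracle with $n/\Gamma_d(k,L)^2$ examples per task. For $d=\lceil7/\delta\rceil$, we have $\Gamma_d(k,L)^2=O_\delta((kL)^\delta)$, and $P^{O(1/\delta)}$ tasks suffice. The algorithm uses $k$ and $L$ only through the scalar $R$.

### E. Extension to the bilevel optimum

Bilevel methods minimize the validation error itself, which may be smaller than a bound based on widths. We now compete with that quantity directly.

In this section the inputs are standard Gaussian, the loss is the square loss, and $\mathbb E\exp(y_{t,i}^2)\le2$. No linear model is assumed. The best linear predictor of task $t$ is $w_t^*=\mathbb E[y_{t,1}x_{t,1}]$. It satisfies $|w_t^*|\le1$, and the excess risk of a vector $v$ is $|v-w_t^*|^2$.

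Call $\Psi=\Omega+\frac\mu2|\cdot|^2$ a *penalty of size $k$* if $\mu>0$ and $\Omega\colon\mathbb R^P\to[0,+\infty]$ is closed and convex, vanishes at $0$, and has an epigraph of the form (2). As in [2], the quadratic term makes the lower-level solution unique. Given $m$ examples $(X,y)$ of task $t$, this solution is

$$\hat v_t(\Psi)=\operatorname{argmin}_v\ \tfrac12|y-Xv|^2+\Psi(v).$$

The optimal value of the population bilevel problem is

$$\mathrm{OPT}_m=\inf\ \frac1T\sum_t\mathbb E\,|\hat v_t(\Psi_{l(t)})-w_t^*|^2,$$

where the infimum is over all $l\colon[T]\to[L]$ and all penalties $\Psi_1,\dots,\Psi_L$ of size $k$.

**Theorem II.3.** *Let $\varepsilon\in(0,1)$ and $T\ge(3P+3)^{4d}$. Set*

$$\omega_0=4\sqrt{m+\log(6/\varepsilon)},\qquad R=\Gamma_d(k+2P+2,L)\,\omega_0.$$

*Let $\tilde W$ have columns $\frac1n\sum_iy_{t,i}x_{t,i}$, and let $\hat W$ be its Frobenius projection onto $\mathcal B=\{\|W\|_{(d)}\le R\}$. If $n\ge128R^2\log(2nT)/\varepsilon^2$, then*

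$$\frac1T\,\mathbb E\|\hat W-W^*\|_F^2\le\mathrm{OPT}_m+\varepsilon.$$

*Proof.* Fix a penalty $\Psi$. The compact set $K_\tau=\{v\mid\Psi(v)\le\tau,\ |v|\le1\}$ is a body of size $k+2P+2$. We claim that there is $\tau$ such that

$$\omega(K_\tau)\le\omega_0\quad\text{and}\quad\mathbb P\big(\Psi(\hat v_t(\Psi))>\tau\big)\le\varepsilon/2\ \text{ for all }t.\tag{16}$$

If $\omega(K_\tau)<\omega_0$ for all $\tau$, take $\tau=m/\varepsilon$. Comparison with $v=0$ gives $\Psi(\hat v_t)\le|y|^2/2$, so Markov's inequality proves (16).

Otherwise, note that $\tau\mapsto\omega(K_\tau)$ is concave and at most $\sqrt{2\tau P/\mu}$. It is therefore continuous, and it equals $\omega_0$ at some $\tau$. Write $K=K_\tau$, and let $g'$ be an independent standard Gaussian vector in $\mathbb R^m$. Gordon's inequality, in the form of [23, Thm. 3], states that for every real $c$,

$$\mathbb P\Big(\min_{|a|=1}\max_{v\in K}a^\top Xv<c\Big)\le2\,\mathbb P\Big(\min_{|a|=1}\max_{v\in K}\big(\langle g,v\rangle+|v|\langle g',a\rangle\big)\le c\Big).$$

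The variable on the right is at least $h_K(g)-|g'|$, which is $\sqrt2$-Lipschitz and has mean at least $\omega_0-\sqrt m$. Put $u=\log(6/\varepsilon)$. By Gaussian concentration, with probability at least $1-2e^{-u}$, the convex set $XK$ contains the centered ball of radius

$$\omega_0-\sqrt m-2\sqrt u\ge\sqrt{m+u}.$$

Also, $\mathbb P(|y|^2>m+u)\le2^me^{-m-u}\le e^{-u}$. So with probability at least $1-\varepsilon/2$, some $v\in K$ satisfies $Xv=y$. Comparison with this $v$ gives $\Psi(\hat v_t)\le\tau$, which proves (16).

Let $v_t$ be the projection of $w_t^*$ onto $\{\Psi\le\tau\}$. This convex set contains $0$, so $|v_t|\le1$ and $|v_t-w_t^*|\le1$. Hence $v_t\in K_\tau$ and, by (16),

$$|v_t-w_t^*|^2\le\mathbb E|\hat v_t(\Psi)-w_t^*|^2+\varepsilon/2.\tag{17}$$

Now fix an assignment and $L$ penalties, and carry out this construction in each group. We obtain a deterministic matrix $V=[v_1\cdots v_T]$, which lies in $\mathcal B$ by Theorem II.1. Since $\|\hat W-\tilde W\|_F\le\|V-\tilde W\|_F$ and $\mathbb E\tilde W=W^*$,

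$$\mathbb E\|\hat W-W^*\|_F^2\le\|V-W^*\|_F^2+2\,\mathbb E\,h_{\mathcal B}(\tilde W-W^*).\tag{18}$$

Let $Z$ be as in the proof of Theorem II.2. It is now distributed as $G/\sqrt n$. We symmetrize, apply the contraction principle conditionally on the data, and use Cauchy–Schwarz. With Lemma II.3 and $\mathbb E\max_{t,i}y_{t,i}^2\le\log(2nT)$, this gives

$$\mathbb E\,h_{\mathcal B}(\tilde W-W^*)\le2\,\mathbb E\Big[\max_{t,i}|y_{t,i}|\;h_{\mathcal B}(Z)\Big]\le2RT\sqrt{\frac{2\log(2nT)}n}\le\frac{\varepsilon T}4.$$

Combine this with (17) and (18), and take the infimum over assignments and penalties. □

## III. Examples and Lower Bound

In this section, we illustrate the guarantees and examine whether the overhead can be removed.

### A. Lifted vs. ordinary trace norm

Consider tasks of unit norm, and fix $\kappa$, $\delta$ and the target accuracy. For large $T$, the bound for the ordinary trace norm [7] requires $n$ of order $\|W\|_{\rm tr}^2/T$. The same estimator (7) covers all the following cases.

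- *Groups of low rank.* Suppose that each of $L$ groups lies in a subspace of dimension $r$. The unit ball of such a subspace has size $r+1$ and width at most $\sqrt r$, so $n=O(r(rL)^\delta)$ suffices. For tasks spread evenly over orthogonal subspaces, $\|W\|_{\rm tr}^2/T=rL$.
- *Hidden matrix structure.* Let $P=p^2$, and suppose that the tasks become $p\times p$ matrices of rank one after an unknown rotation of the features. The rotated trace norm ball has size $2p+1$ and width at most $2\sqrt p$, so $n=O(P^{1/2+\delta})$ suffices. Here $\|W\|_{\rm tr}^2/T$ can equal $P$.
- *Extended formulations.* The bodies may be unit balls of analysis penalties with unknown filters, projections of polytopes with exponentially many vertices, or semidefinite relaxations of atomic norms [18] in an unknown basis. Only their size and width enter the bound.

### B. Necessity of the overhead

Let the regression vectors be drawn independently from a distribution $\nu$. Let $x$ be standard Gaussian and $y=\langle w,x\rangle+|w|\xi$, with $\xi$ an independent standard Gaussian variable. By exchangeability, the average-risk guarantees above also apply to a new task, inserted at a random position among the others.

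A *statistical query learner* [24] adaptively chooses functions $\phi\colon\mathbb R^P\to[-1,1]$ and receives $\mathbb E_\nu\phi(w)$ up to an error $\tau$. This includes the mean of any bounded statistic of a task's examples. The learner then outputs an arbitrary rule that maps $n$ examples of a new task to a vector.

**Theorem III.1.** *Let $p\ge1$, let $q>p$ be a power of two, and put $J=q^p$ and $P=qJ$. There is a family of distributions on $\{|w|^2=1/8\}$ with the following properties.*

1. *Each is supported on a polytope $K$ of size $4J^2$ with $\omega(K)^2\le CJp\log q$.*
2. *Let $n\le P/2$, and let a learner make $M$ queries with $\tau\le1/50$ and $(M+1)/\tau^2\le J^p/4$. For some distribution in the family and some valid answers, with probability at least $3/4$, the rule it outputs has expected excess square risk at least $1/20$.*

*Proof.* Evaluate all polynomials of degree less than $p$ on $\mathbb F_q$, and apply a nonzero linear map $\mathbb F_q\to\mathbb F_2$ to each value. This gives a binary linear code $\mathcal C$ of length $q$ with at most $J$ words. Any $p$ coordinates of a random word are independent and uniform, so the nonzero words of $\mathcal C^\perp$ have weight greater than $p$.

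View $\mathcal H=\mathcal C^{J-1}\times\mathbb F_2^q$ as a space of $q\times J$ arrays. Let $\pi$ consist of one permutation for each row, and let $s$ be a binary array. To sample from $\nu_{\pi,s}$, draw a uniform element of $\mathcal H$, apply $\pi$, add $s$, and map the bits to $\pm1/\sqrt{8P}$.

Up to a signed permutation of coordinates, the support lies in a product of $J$ polytopes. The first $J-1$ are convex hulls of $0$ and at most $J$ vectors of norm $(8J)^{-1/2}$. The last is a cube of width at most one. Sizes and widths add over products, which proves the first property.

Let $\nu_0$ be uniform on all sign patterns, and draw $\pi$ and $s$ uniformly. For any query $\phi$ with Fourier coefficients $\hat\phi(S)$,

$$\mathbb E_{\pi,s}\big(\mathbb E_{\nu_{\pi,s}}\phi-\mathbb E_{\nu_0}\phi\big)^2=\sum_{S\ne0}\hat\phi(S)^2\;\mathbb P_\pi\big(\pi^{-1}S\in\mathcal H^\perp\big).\tag{19}$$

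Suppose that the probability on the right is positive. Since $\mathcal H^\perp=(\mathcal C^\perp)^{J-1}\times\{0\}$, the array $S$ has more than $p$ nonzero rows and no row consisting only of ones. Fix $p$ nonzero rows and condition on the permutations of the other rows. At most one filling of the fixed rows gives an element of $\mathcal H^\perp$, because $\mathcal C^\perp$ has distance greater than $p$. Each fixed row is independently uniform over at least $J$ patterns. Hence the probability is at most $J^{-p}$, and so is (19).

Fix the randomness of the learner, and run it with the answers $\mathbb E_{\nu_0}\phi$. We may project the outputs of its rule onto the ball of radius $1/\sqrt8$. The risk of the rule, as a function of $w$, is then one more bounded query. By Chebyshev's inequality, with probability at least $3/4$ over $(\pi,s)$, all $M+1$ answers are valid for $\nu_{\pi,s}$.

Under $\nu_0$, the mutual information between $w$ and $n$ examples is at most $\frac n2\log2$. The coordinates of $w$ are independent, so Pinsker's inequality gives

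$$\mathbb E\big|\mathbb E[w\mid\text{examples}]\big|^2\le\frac{n\log2}{8P}.$$

Every rule therefore has risk at least $\frac18(1-\frac{\log2}2)>0.08$ under $\nu_0$. On the event above, its risk under $\nu_{\pi,s}$ is at least $0.08-\tau\ge1/20$. Averaging over the randomness of the learner yields a fixed pair $(\pi,s)$ with the second property. □

Take $k=4J^2$, fix $p$, and let $q$ grow. Since $J^p\ge P^{p/2}$, a learner with query cost $(M+1)/\tau^2\le P^{p/2}/4$ needs $n/\omega(K)^2\ge k^{1/(2p)-o(1)}$. Our method has cost $P^{O(d)}$ and overhead $k^{O(1/d)}$, so the two exponents have the same order. The lower bound is proved for statistical query learners only, and is evidence rather than proof for general algorithms.

## IV. Conclusion

We studied the problem of learning groups of tasks together with a regularizer for each group. The trace norm of polynomial upper bounds on the predictors competes, in one convex program, with every grouping and every semidefinite regularizer of polynomial size. It pays an arbitrarily small power of that size in the number of examples per task. The key step is an approximation of smoothed positive semidefinite matrix functions by squares of constant degree.

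The result has limits. The required number of tasks is a polynomial of high degree, the rate is $n^{-1/2}$, and the method predicts without returning a partition. Obtaining fast rates for the square loss, and a solver that avoids the full Hermite expansion, remain open.

## References

[1] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, vol. 73, no. 3, pp. 243–272, 2008.

[2] J. Frecon, S. Salzo, and M. Pontil, "Unveiling groups of related tasks in multi-task learning," in *International Conference on Pattern Recognition*, 2020.

[3] Z. Kang, K. Grauman, and F. Sha, "Learning with whom to share in multi-task feature learning," in *International Conference on Machine Learning*, 2011.

[4] J. Frecon, S. Salzo, and M. Pontil, "Bilevel learning of the group lasso structure," in *Advances in Neural Information Processing Systems*, 2018.

[5] A. Maurer, M. Pontil, and B. Romera-Paredes, "Sparse coding for multitask and transfer learning," in *International Conference on Machine Learning*, 2013.

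[6] Y. S. Soh and V. Chandrasekaran, "Learning semidefinite regularizers," *Foundations of Computational Mathematics*, vol. 19, 2019.

[7] A. Maurer and M. Pontil, "Excess risk bounds for multitask learning with trace norm regularization," in *Conference on Learning Theory*, 2013.

[8] E. Boursier, M. Konobeev, and N. Flammarion, "Trace norm regularization for multi-task learning with scarce data," in *Conference on Learning Theory*, 2022.

[9] T. Cai, A. Chakraborty, and S. Kpotufe, "The geometry of multitask learning: Sharp rates for shared subspace estimation," arXiv:2610.40713.

[10] W. Kong, R. Somani, S. Kakade, and S. Oh, "Robust meta-learning for mixed linear regression with small batches," in *Advances in Neural Information Processing Systems*, 2020.

[11] I. Diakonikolas, D. M. Kane, S. Karmalkar, S. Liu, and T. Pittas, "Batch list-decodable linear regression via higher moments," arXiv:2503.09802.

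[12] Y. Cao, H. Qi, and H. Wang, "Learning mixtures of linear regressions in polynomial time," arXiv:2612.50967.

[13] E. Hazan and T. Ma, "A non-generative framework and convex relaxations for unsupervised learning," in *Advances in Neural Information Processing Systems*, 2016.

[14] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, vol. 38, no. 2, 2013.

[15] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Mathematical Programming*, vol. 153, 2015.

[16] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," in *ACM Symposium on Theory of Computing*, 2015.

[17] P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," in *ACM Symposium on Theory of Computing*, 2017.

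[18] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Foundations of Computational Mathematics*, vol. 12, 2012.

[19] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, "SoS certifiability of subgaussian distributions and its algorithmic applications," in *ACM Symposium on Theory of Computing*, 2025.

[23] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Conference on Learning Theory*, 2015.

[24] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, "Statistical algorithms and a lower bound for detecting planted cliques," *Journal of the ACM*, vol. 64, no. 2, 2017.
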